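# Approximability of a fixed number of coupled traces

Claude

*Autonomous unpublished manuscript*

**Abstract** Ky Fan's principle gives the maximum of one quadratic trace over the matrices with orthonormal columns. We study sums of a fixed number $\ell$ of coupled traces, where the quadratic forms are positive semi-definite and the dimension and block sizes are part of the input. We prove that two traces, with no linear terms, are already NP-hard to approximate within some constant factor. For every fixed $\ell$ and $\epsilon>0$, and for arbitrary block sizes and linear terms, a randomized polynomial-time algorithm attains in expectation the fraction $64/(9\pi^2)-\epsilon$ of the global maximum. This constant is the best one valid for all fixed $\ell$: for every $\epsilon>0$ there is a fixed $\ell$ for which the ratio $64/(9\pi^2)+\epsilon$ is NP-hard. The core of the algorithm is one self-consistent-field step from a Gaussian starting point.

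**Keywords** Coupled traces · Stiefel manifold · SCF · Semidefinite relaxation · Hardness of approximation

**Mathematics Subject Classification** 65K05 · 68Q17 · 68W25 · 90C22 · 90C26

## 1 Introduction

We consider the problem of Wang, Zhang, and Li [23],

$$
f_*:=\max_{X^{\mathrm T}X=I_k}\Big\{f(X):=\sum_{j=1}^{\ell}\big[\operatorname{tr}(X_j^{\mathrm T}A_jX_j)+2\operatorname{tr}(X_j^{\mathrm T}D_j)\big]\Big\},\tag{1.1a}
$$

where $X=[X_1,\dots,X_\ell]\in\mathbb R^{n\times k}$ and $X_j,D_j\in\mathbb R^{n\times k_j}$. We keep their standing assumption

$$
A_j\succeq0\quad\text{for }1\le j\le\ell. \tag{1.1b}
$$

Their self-consistent-field (SCF) iteration is built on replacing $X$ by an orthogonal polar factor of

$$
\mathscr B(X)=[A_1X_1+D_1,\dots,A_\ell X_\ell+D_\ell].
$$

It increases $f$, and its accumulation points satisfy necessary conditions for a global maximizer. We ask how close to $f_*$ any efficient method can be guaranteed to come. In the applications of [23] the model fixes the number of traces at one or two. Accordingly, we treat $\ell$ as a constant, while $n$, the $k_j$, and the rational data form the input.

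Three special cases have been studied. If $\ell=1$ and $D_1=0$, Ky Fan's principle [12] solves the problem. If $\ell=1$ and $D_1\ne0$, we have the MAXBET subproblem, which is equivalent to the unbalanced Procrustes problem. Shu [22] recently proved it NP-hard, and noted that his argument gives no interesting hardness of approximation.

If all $k_j=1$ and all $D_j=0$, we have the sum of heterogeneous quadratic forms [7]. Gilman, Burer, and Balzano [14] introduced its semidefinite relaxation. General results on orthogonality constraints give the ratios $1/(2\sqrt2)$ [20] and $1/3$ [10] when there are no linear terms. General quadratic objectives are hard [9, 18], but those results allow arbitrary coupling between columns and do not cover (1.1) with fixed $\ell$.

Throughout, let

$$
\gamma=\frac8{3\pi},\qquad \gamma^2=\frac{64}{9\pi^2}=0.7205\ldots
$$

**Theorem 1.1** *The following statements hold for* (1.1).

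(a) *There is an absolute constant $\epsilon_0>0$ such that, for every fixed $\ell\ge2$, approximating $f_*$ within the factor $1-\epsilon_0$ is NP-hard, even if all $D_j=0$.*

(b) *For every fixed $\ell$ and $\epsilon>0$, a randomized polynomial-time algorithm returns a feasible $X$ with $\mathbb Ef(X)\ge(\gamma^2-\epsilon)f_*$.*

(c) *For every $\epsilon>0$ there is a fixed $\ell$ for which it is NP-hard to distinguish $f_*=n$ from $f_*\le(\gamma^2+\epsilon)n$. This holds even if every $A_j$ is an orthogonal projector, $D_j=0$, and $k_j=n/\ell$.*

Let $\alpha(\ell)$ be the supremum of the expected ratios attainable in randomized polynomial time with $\ell$ traces. The gap in (c) survives padding with zero blocks. Hence, unless $\mathrm{NP}=\mathrm{RP}$,

$$
\gamma^2\le\alpha(\ell)\le1-\epsilon_0\quad(\ell\ge2),\qquad \lim_{\ell\to\infty}\alpha(\ell)=\frac{64}{9\pi^2}.
$$

The number $\gamma$ is the mean of the quarter-circle law. Bandeira, Kennedy, and Singer [3] obtained $\gamma^2$ as the limiting ratio of polar rounding for the little Grothendieck problem over orthogonal groups. There the matrix being rounded has independent, identically distributed entries. In (1.1), blocks with unrelated covariances must be orthogonalized together, which calls for a new inequality.

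Briët, Regev, and Saket [9] combined Label Cover with trace norm estimates, as we do for (c). The additional difficulty here is that boundedly many matrices must encode an arbitrarily large instance, and a block $X_j$ is free to mix all parts of that instance.

Section 2 proves the trace norm inequality. Section 3 presents the algorithm and proves (b). Section 4 proves (a) and (c). Applications are in Sect. 5, and open questions in Sect. 6.

**Notation.** $\mathbb O^{n\times k}$ is the Stiefel manifold, and $[m]=\{1,\dots,m\}$. The spectral, Frobenius, and trace norms are $\|\cdot\|_2$, $\|\cdot\|_{\mathrm F}$, and $\|\cdot\|_{\mathrm{tr}}$, and $|\cdot|$ is the Euclidean norm of a vector. Eigenvalues $\lambda_i(\cdot)$ and singular values $\sigma_i(\cdot)$ are in decreasing order. Projectors are orthogonal projectors. A standard Gaussian matrix has independent $N(0,1)$ entries. An expectation over a finite index set is the uniform average. Auxiliary symbols are local to each section.

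## 2 A trace norm inequality

Let $d\varpi(t)=dt/(2\pi\sqrt t)$ on $(0,\infty)$. We use the standard identity (see, e.g., [22])

$$
\|B\|_{\mathrm{tr}}=\int\log\det(I+BB^{\mathrm T}/t)\,d\varpi(t).\tag{2.1}
$$

Put $\eta(y)=y-1-\log y\ge0$ and $\psi(t)=\min_{y>0}\{\log(1+y/t)+\eta(y)\}$. The minimizer lies in $(0,1)$ and satisfies $t=y^2/(1-y)$, and $\psi'(t)=-(1-y)^2/y^2$. Integration by parts gives

$$
\int\psi\,d\varpi=\frac1\pi\int_0^1\frac{2-y}{\sqrt{1-y}}\,dy=\gamma,
\qquad\int\psi(t/\sigma^2)\,d\varpi(t)=\gamma\sigma.\tag{2.2}
$$

For a list $F=(F_1,\dots,F_p)$ of matrices with $n$ rows, define

$$
\varphi_t(F)=\inf_{y_1,\dots,y_p>0}\Big\{\log\det\Big(I+\frac1t\sum_iy_iF_iF_i^{\mathrm T}\Big)+\sum_i\eta(y_i)\Big\},\qquad
\Phi(F)=\int\varphi_t(F)\,d\varpi(t).
$$

Expressions of this kind are known as large-dimensional equivalents of log-determinants [11]. Taking all $y_i$ equal and using the concavity of the logarithm, we get

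$$
\Phi(F)\le\gamma\Big(n\sum_i\|F_i\|_{\mathrm F}^2\Big)^{1/2}\quad\text{if }p=n.\tag{2.3}
$$

Call $F$ *admissible* if all $\|F_i\|_{\mathrm F}=1$ and $\sum_iF_iF_i^{\mathrm T}\preceq I$. Then

$$
\Phi(F)\ge\gamma p\quad\text{if $F$ is admissible}.\tag{2.4}
$$

Indeed, let $\{v_a\}$ be an orthonormal eigenbasis of $\sum_iy_iF_iF_i^{\mathrm T}$. The numbers $|F_i^{\mathrm T}v_a|^2$ sum to $1$ over $a$ and to at most $1$ over $i$. By concavity, the log-determinant is at least $\sum_i\log(1+y_i/t)$.

We begin with an upper bound that is needed for both the algorithm and the hardness proof.

**Lemma 2.1** *Let $\Xi=[\Xi_1,\dots,\Xi_p]$ have independent blocks $\Xi_i\in\mathbb R^{n\times m_i}$ with $C_i=\mathbb E\,\Xi_i\Xi_i^{\mathrm T}$. For $t,y_i>0$,*

$$
\mathbb E\log\det\Big(I+\frac{\Xi\Xi^{\mathrm T}}t\Big)\le\log\det\Big(I+\frac1t\sum_iy_iC_i\Big)+\sum_i\Big[m_i\eta(y_i)+\frac{y_i^2\|C_i\|_{\mathrm F}^2}{2t^2}\Big].\tag{2.5}
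$$

*If $\sum m_i=n$, $\sum\operatorname{tr}C_i=\sigma^2n\le n$, and $\sum\|C_i\|_{\mathrm F}^2\le\beta n$, then*

$$
\mathbb E\|\Xi\|_{\mathrm{tr}}\le n\,[\gamma\sigma+e(\beta)],\tag{2.6}
$$

*where $e$ is a universal function with $e(\beta)\to0$ as $\beta\to0$.*

*Proof* Let $K\succeq tI$. For $x\ge0$ we have $\log(1+x)\le yx+\eta(y)$ and $x\le\log(1+x)+x^2/2$. Hence

$$
\begin{aligned}
\mathbb E\log\det(K+\Xi_i\Xi_i^{\mathrm T})&\le\log\det K+y_i\operatorname{tr}(K^{-1}C_i)+m_i\eta(y_i)\\
&\le\log\det(K+y_iC_i)+m_i\eta(y_i)+y_i^2\|C_i\|_{\mathrm F}^2/(2t^2).
\end{aligned}
$$

Replacing the blocks one at a time proves (2.5).

For (2.6) we may assume $\sigma>0$. Take every $y_i$ to be the minimizer in $\psi(t/\sigma^2)$. The left side of (2.5) is then at most $n[\psi(t/\sigma^2)+\beta/(2t^2)]$. By concavity it is also at most $n\log(1+1/t)$. So (2.6) holds with

$$
e(\beta)=\int\min\{\beta/(2t^2),\ \log(1+1/t)\}\,d\varpi(t),
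$$

which tends to zero by dominated convergence. □

For the lower bound, call

$$
N=\begin{bmatrix}I_k\\ Z/\sqrt k\end{bmatrix}\in\mathbb R^{d\times k},\qquad Z\text{ standard Gaussian},
$$

a *sample of width $k$*. It satisfies $\mathbb ENN^{\mathrm T}=I_d$. The next lemma exchanges logarithm and expectation at the price of two columns per block. Comparisons of this type, with a constant loss per column, go back to Barvinok [4].

**Lemma 2.2** *Let $B=[F_1N_1,\dots,F_\ell N_\ell]$, where the $N_j$ are independent samples of widths $k_j$. Let $B'$ have independent centered Gaussian columns, $(k_j-2)_+$ of them with covariance $F_jF_j^{\mathrm T}/k_j$ for each $j$. Then, for $t>0$,*

$$
\mathbb E\log\det(tI+BB^{\mathrm T})\ge\log\mathbb E\det(tI+B'B'^{\mathrm T}).
$$

*Proof* For an integrable $V\ge0$, write $\mathbb GV=\exp\mathbb E\log V$. By Jensen's inequality, this geometric mean is superadditive, for sums and for integrals.

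First let $z$ be a standard Gaussian vector, $\|S\|_2\le\sigma$, and $\theta=\|S\|_{\mathrm F}^2-2\sigma^2\ge0$. We claim that

$$
\mathbb G|Sz+b|^2\ge|b|^2+\theta.\tag{2.7}
$$

Let $w_s$ be a Brownian motion, $x_s=b+Sw_s$, and $\rho_s=|x_s|^2+(1-s)\theta+\delta$ with $\delta>0$. By Itô's formula, the drift of $\log\rho_s$ on $[0,1]$ is

$$
2\sigma^2/\rho_s-2|S^{\mathrm T}x_s|^2/\rho_s^2\ge0.
$$

Thus $\mathbb E\log\rho_1\ge\log\rho_0$, and letting $\delta\downarrow0$ gives (2.7).

Next let $N$ be a sample of width $k\ge3$, and let $N^{\mathrm T}$ act on exterior powers. Put $c_m=\prod_{i=1}^m(k-1-i)/k$. We claim that

$$
\mathbb G|N^{\mathrm T}\omega|^2\ge c_m|\omega|^2\qquad\text{for }\omega\in\textstyle\bigwedge^m\mathbb R^d,\quad0\le m\le k-2.\tag{2.8}
$$

This is clear if $m=0$ or $d=k$, and we use induction on $d$. Write $\omega=e_d\wedge\omega'+\omega''$, where $\omega'$ and $\omega''$ do not involve $e_d$. Then

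$$
N^{\mathrm T}\omega=k^{-1/2}z\wedge a+b,
$$

where $a=N^{\mathrm T}\omega'$ and $b=N^{\mathrm T}\omega''$ are independent of the last Gaussian row $z$. The map $z\mapsto z\wedge a$ has norm at most $|a|$ and squared Frobenius norm $(k-m+1)|a|^2$. By (2.7), superadditivity, and induction,

$$
\mathbb G|N^{\mathrm T}\omega|^2\ge\mathbb G|b|^2+\frac{k-m-1}k\,\mathbb G|a|^2\ge c_m(|\omega''|^2+|\omega'|^2).
$$

This proves (2.8).

Now fix $K\succ0$ and a matrix $F$, and diagonalize $F^{\mathrm T}K^{-1}F=\sum_i\lambda_iv_iv_i^{\mathrm T}$. With $\lambda_J=\prod_{i\in J}\lambda_i$ and $v_J=\bigwedge_{i\in J}v_i$, the Cauchy–Binet formula gives

$$
\det(K+FNN^{\mathrm T}F^{\mathrm T})=\det K\sum_{J\subseteq[d]}\lambda_J|N^{\mathrm T}v_J|^2.
$$

Let $\sqrt k\,N'$ be a $d\times(k-2)$ standard Gaussian matrix. Then $\mathbb E|N'^{\mathrm T}v_J|^2$ equals $c_{|J|}$ if $|J|\le k-2$, and is zero otherwise. So (2.8) implies

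$$
\mathbb G\det(K+FNN^{\mathrm T}F^{\mathrm T})\ge\mathbb E\det(K+FN'N'^{\mathrm T}F^{\mathrm T}).
$$

For $k\le2$ this is trivial, with $N'$ empty. Apply it to the blocks in turn. At each stage, superadditivity lets us move the next geometric mean inside the expectation over the blocks already replaced. □

**Lemma 2.3** *In the setting of Lemma 2.2, $\mathbb E\|B\|_{\mathrm{tr}}\ge\Phi(F')$, where the list $F'$ contains $(k_j-2)_+$ copies of each $F_j/\sqrt{k_j}$.*

*Proof* We use the inductive method of Gurvits [15]. Let $b_1,\dots,b_p$ be the columns of $B'$, with covariances $C_i$, and set

$$
q_i(y_{i+1},\dots,y_p)=\mathbb E\det\Big(tI+\sum_{r\le i}b_rb_r^{\mathrm T}+\sum_{r>i}y_rC_r\Big).
$$

The rank-one determinant formula gives $q_i=(1+\partial_{y_i})q_{i-1}|_{y_i=0}$. The polynomial $q_0$ is real stable, meaning that it has no zero with all coordinates in the open upper half-plane. The operator $1+\partial_{y_i}$ and real specialization preserve this property when the result is nonzero [19, Sect. 3].

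Hence, for fixed positive $y_{i+1},\dots,y_p$, the polynomial $q(y)=q_{i-1}(y,y_{i+1},\dots,y_p)$ has only negative real roots. So $q(y)\le q(0)e^{ry}$ for $y\ge0$, where $r=q'(0)/q(0)$. At $y=1/(1+r)$ this gives $q(y)e^{\eta(y)}\le q(0)+q'(0)$. Iterating,

$$
q_p\ge\inf_{y>0}q_0(y)\exp\sum_i\eta(y_i).
$$

Now apply Lemma 2.2 and (2.1). □

**Theorem 2.1** *Let $B$ be as in Lemma 2.2. Let $L_j$ have the size of $F_j$, with $\|L_j\|_{\mathrm F}^2=k_j$ and $\sum_jL_jL_j^{\mathrm T}\preceq I_n$. Then*

$$
\mathbb E\|B\|_{\mathrm{tr}}\ge\sum_js_j\operatorname{tr}(L_j^{\mathrm T}F_j),\qquad s_j:=\gamma\,(1-2/k_j)_+.\tag{2.9}
$$

*Proof* The list with $(k_j-2)_+$ copies of each $L_j/\sqrt{k_j}$ is admissible. By Lemma 2.3, it suffices to prove

$$
\Phi(F)\ge\gamma\sum_{i=1}^p\operatorname{tr}(L_i^{\mathrm T}F_i)\tag{2.10}
$$

for every list $F$ and every admissible list $L$ of the same shape. Necessarily $p\le n$. If $p<n$, append to $L$ a total of $n-p$ copies of $[(I-\sum_iL_iL_i^{\mathrm T})/(n-p)]^{1/2}$, and append zeros to $F$. This changes neither side, so assume $p=n$.

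For $r\ge3$, take independent standard Gaussian matrices $Z_i$ with $r$ columns, and put

$$
G_r(F)=r^{-1/2}\big[(F_1\otimes I_r)Z_1,\dots,(F_n\otimes I_r)Z_n\big].
$$

Apply (2.5) to its individual columns, using one $y_i$ for the $i$th block. The sum of the last terms in (2.5) does not depend on $r$. Moreover, $r^{-1}$ times the expected log-determinant is at most $\log\det(I+\sum_iF_iF_i^{\mathrm T}/t)$, which is $\varpi$-integrable. The reverse Fatou lemma gives

$$
\limsup_{r\to\infty}r^{-1}\mathbb E\|G_r(F)\|_{\mathrm{tr}}\le\Phi(F).
$$

On the other hand, apply Lemma 2.3 to the matrices $[0,\,L_i\otimes I_r]$ with samples of width $r$. Together with (2.4), this gives $\mathbb E\|G_r(L)\|_{\mathrm{tr}}\ge\gamma n(r-2)$.

For $\delta>0$ we have $G_r(L)=G_r(L-\delta F)+\delta G_r(F)$. The triangle inequality and (2.3) now yield

$$
\gamma n\le\gamma\Big(n\sum_i\|L_i-\delta F_i\|_{\mathrm F}^2\Big)^{1/2}+\delta\,\Phi(F).
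$$

Equality holds at $\delta=0$, and differentiating there proves (2.10). □

*Remark 2.1* The intrinsic freeness principle [2] compares general Gaussian matrices with their free limits up to an error term. Lemma 2.3 is a one-sided comparison whose only cost is the two missing columns.

## 3 Approximation by one SCF step

### 3.1 A semidefinite starting point

We add linear terms to the relaxation of [14]:

$$
\begin{aligned}
f_{\mathrm{sdp}}=\max\ &\sum_j\big[\operatorname{tr}(A_jM_j)+2\operatorname{tr}(W_j^{\mathrm T}D_j)\big]\\
\text{s.t. }&M_j\succeq W_jW_j^{\mathrm T},\quad\operatorname{tr}M_j=k_j,\quad\sum_jM_j\preceq I_n.
\end{aligned}\tag{3.1}
$$

The choice $W_j=X_j$ and $M_j=X_jX_j^{\mathrm T}$ shows that $f_{\mathrm{sdp}}\ge f_*$.

> **Algorithm 1** One SCF step from a Gaussian start
>
> 1. Solve (3.1), and set $L_j=[W_j,\,(M_j-W_jW_j^{\mathrm T})^{1/2}]$.
> 2. Draw independent samples $N_j$ of widths $k_j$, and set $X_j^{(0)}=s_jL_jN_j$ with $s_j$ from (2.9).
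> 3. Return an orthogonal polar factor $X^{(1)}\in\mathbb O^{n\times k}$ of $\mathscr B(X^{(0)})$.

**Theorem 3.1** *For any $\ell$, the output of Algorithm 1 satisfies*

$$
\mathbb Ef(X^{(1)})\ge\gamma^2\Big(1-\frac2{\min_jk_j}\Big)_+^2f_{\mathrm{sdp}}\tag{3.2}
$$

*and*

$$
\mathbb Ef(X^{(1)})\ge\gamma^2f_{\mathrm{sdp}}-3\sum_j\big(\|A_j\|_2+2\|D_j\|_2\big).\tag{3.3}
$$

*Proof* Let $a_j=\operatorname{tr}(A_jM_j)$ and $b_j=\operatorname{tr}(W_j^{\mathrm T}D_j)$. We have $b_j\ge0$, because $W_j$ may be replaced by $-W_j$. The convexity inequality behind [23, Lemma 2.2] gives

$$
f(X^{(1)})\ge2\|\mathscr B(X^{(0)})\|_{\mathrm{tr}}-\sum_j\operatorname{tr}\big((X_j^{(0)})^{\mathrm T}A_jX_j^{(0)}\big).
$$

The $j$th block of $\mathscr B(X^{(0)})$ is $F_jN_j$ with $F_j=s_jA_jL_j+[D_j,0]$. By Theorem 2.1,

$$
\mathbb Ef(X^{(1)})\ge\sum_j\big[2s_j(s_ja_j+b_j)-s_j^2a_j\big]\ge\sum_js_j^2(a_j+2b_j).
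$$

This proves (3.2). For (3.3), use $s_j^2\ge\gamma^2-3/k_j$ and $a_j+2b_j\le k_j(\|A_j\|_2+2\|D_j\|_2)$. □

*Remark 3.1* The iterations of [23] do not decrease $f$. Started at $X^{(1)}$, they retain both guarantees.

### 3.2 Arbitrary block sizes

For fixed $\ell$, we remove the error in (3.3) by treating a bounded number of columns separately. We need Bienstock's theorem [6]. Consider a feasible quadratic program with a fixed number of quadratic constraints, one of them strictly convex. For any $\delta>0$, a $\delta$-feasible point whose value is at most $\delta$ worse than the optimum can be found in time polynomial in the input size and $\log(1/\delta)$.

This applies to (1.1) with bounded $k$. We add the redundant constraint $\|X\|_{\mathrm F}^2\le k$, and restore exact feasibility by a polar decomposition.

*Proof of Theorem 1.1(b)* Put $a_{ji}=\lambda_i(A_j)+2\sigma_i(D_j)$ for $i\le k_j$, and $a_{ji}=0$ for $i>k_j$. Any one block can be completed to a feasible $X$, and changing the signs of blocks makes all linear terms nonnegative. Hence $f_*\ge\sum_{i\le k_j}\lambda_i(A_j)$ and $f_*\ge2\|D_j\|_{\mathrm{tr}}$. It follows that $\sum_{j,i}a_{ji}\le2\ell f_*$.

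Fix an integer $M\ge2$. Choose $m\in[M]$ to minimize $m\sum_ja_{jm}$, and write $a=\sum_ja_{jm}$. Comparison with the harmonic series gives

$$
ma\le2\ell f_*/\log M.\tag{3.4}
$$

After rotating within each block, assume that $D_j$ has orthogonal columns of decreasing norms. Split $f=f^{\mathrm h}+f^{\mathrm t}$ into a head and a tail as follows. If $k_j<m$, the whole $j$th term goes to the head. Otherwise, the head receives the leading $m-1$ spectral terms of $A_j$ and the first $m-1$ columns of $D_j$. Both parts are instances of (1.1), and

$$
\sum_j\big(\|A_j^{\mathrm t}\|_2+2\|D_j^{\mathrm t}\|_2\big)=a,\qquad f_*\le f_*^{\mathrm h}+f_*^{\mathrm t}.
$$

The maximum of the head does not decrease if block $j$ is cut to its first $\min\{k_j,2m\}$ columns. Indeed, the columns after the $m$th have no linear term, and they can be rotated so that at most $m$ of them are not orthogonal to the range of $A_j^{\mathrm h}$. The shortened problem has $K\le2\ell m\le2\ell M$ columns. By [6] we find a feasible $Y\in\mathbb O^{n\times K}$ for it with value at least $f_*^{\mathrm h}-\epsilon f_*/3$.

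Algorithm 1, applied to the tail, returns $X$ with $\mathbb Ef^{\mathrm t}(X)\ge\gamma^2f_*^{\mathrm t}-3a$. A product $Q$ of at most $K$ Householder reflections maps the corresponding $K$ columns of $X$ to $Y$. We return $QX$.

The value $f^{\mathrm h}(QX)$ is at least that of $Y$. Also $\|Q-I\|_{\mathrm{tr}}\le2K$, so

$$
|f^{\mathrm t}(QX)-f^{\mathrm t}(X)|\le2a\|Q-I\|_{\mathrm{tr}}\le8\ell ma.
$$

By (3.4),

$$
\mathbb Ef(QX)\ge\big(\gamma^2-\epsilon/3-22\ell^2/\log M\big)f_*.
$$

Choose $\log M\ge66\ell^2/\epsilon$. The remaining allowance $\epsilon f_*/3$ covers finite precision. Polynomially many digits suffice, because $f_*$ dominates every $\|A_j\|_2$ and $\|D_j\|_2$. □

## 4 Hardness of approximation

### 4.1 Encoding with boundedly many matrices

Fix $x_1,x_2,\ldots\in\mathrm{SL}_2(\mathbb Z)$ that freely generate a free group of infinite rank. By the theorem of Bourgain and Gamburd [8], there is $c>0$ with the following property for all sufficiently large primes $p$. In every orthogonal representation of $\mathrm{SL}_2(\mathbb F_p)$, each unit vector orthogonal to the invariant vectors is moved a distance at least $c$ by $x_1$ or by $x_2$.

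**Lemma 4.1** *For every $\delta>0$ there is a set $\mathcal W$ of words in $x_1,x_2,x_3$, whose cardinality is a power of two, with the following property. For all large primes $p$ and every orthogonal representation of $\mathrm{SL}_2(\mathbb F_p)$, the average over $\mathcal W$ is within $\delta$, in spectral norm, of the projector onto the invariant vectors.*

*Proof* On the complement of the invariant vectors, the average over $\{1,x_1,x_2,x_1x_2\}$ has norm at most $1-c'$ for an absolute $c'>0$. Take the $4^s$ distinct words $y_1x_3y_2x_3\cdots y_sx_3$ with each $y_i$ in this set, where $(1-c')^s\le\delta$. □

For a finite set $\mathcal U$ and a matrix $\Gamma$ on $\mathbb R^{\mathcal U}\otimes\mathbb R^N$, let

$$
\mathscr E(\Gamma)=\bigoplus_{u\in\mathcal U}\frac{\operatorname{tr}\Gamma_{uu}}N\,I_N.
$$

The next lemma lets boundedly many matrices single out arbitrarily many subspaces. It uses the idea of building quantum expanders from Cayley graphs [16].

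**Lemma 4.2** *For every $\delta>0$ there is a power of two $\tau$ with the following property. Given $\mathcal U$, one can construct, in time polynomial in $|\mathcal U|$, an integer $N$ and signed permutation matrices $S_1,\dots,S_\tau$ on $\mathbb R^{\mathcal U}\otimes\mathbb R^N$ that are block diagonal with respect to $\mathcal U$ and satisfy*

$$
\|\mathbb E_tS_t\Gamma S_t^{\mathrm T}-\mathscr E(\Gamma)\|_{\mathrm F}\le\delta\|\Gamma\|_{\mathrm F}\quad\text{for all }\Gamma.
$$

*Proof* Take a sufficiently large prime $p\ge\max\{|\mathcal U|,4/\delta\}$ with $p=O(|\mathcal U|)$. Regard $\mathcal U$ as a subset of $\mathbb F_p$, and let $N=p+1$. Let $P_g$ be the action of $g\in\mathrm{SL}_2(\mathbb F_p)$ on the projective line, applied in every diagonal block. This action is doubly transitive. So the projector $\mathscr P$ onto the matrices invariant under conjugation maps each block onto $\operatorname{span}\{I,J-I\}$, where $J$ is the all-ones matrix.

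Let $d_u(x)$ be the Legendre symbol of $x-u$, with the value $1$ at $x=u$ and at $x=\infty$. Then $\sum_xd_u(x)=2$, and $|d_u^{\mathrm T}d_{u'}|\le2$ for $u\ne u'$. Let $\mathscr D$ be conjugation by $D=\bigoplus_u\operatorname{diag}(d_u)$. In the block $(u,u')$, the operator $\mathscr P\mathscr D\mathscr P$ multiplies $I$ and $J-I$ by

$$
\frac{d_u^{\mathrm T}d_{u'}}N\qquad\text{and}\qquad\frac{4-d_u^{\mathrm T}d_{u'}}{N^2-N},
$$

respectively. Hence it is within $2/N\le\delta/2$ of $\mathscr E$. Take the $S_t$ to be the matrices $P_gDP_{g'}$ with $g,g'\in\mathcal W$, where $\mathcal W$ comes from Lemma 4.1 with accuracy $\delta/4$. □

### 4.2 Two traces

*Proof of Theorem 1.1(a)* There is $\zeta>0$ such that, for a cubic graph with vertex set $\mathcal U$, it is NP-hard to distinguish maximum cuts that differ by $\zeta|\mathcal U|$ [5]. By taking two disjoint copies, we may assume that some maximum cut has sides of equal size. Let $\mathrm{mc}$ be its value.

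*Step 1: a problem in one projector.* Apply Lemma 4.2 with $\delta=1/2$. Put $S_0=I$ and $m_0=|\mathcal U|N$, and let $C$ be the adjacency matrix tensored with $I_N$. We use $\tau+3$ blocks of size $m_0$, indexed by $\alpha,\beta,0,\dots,\tau$, and set $m=(\tau+3)m_0$.

For a small rational $\theta>0$, let $K_1=\theta^{-2}\operatorname{diag}(1,\dots,\tau+3)\otimes I_{m_0}$. Let $K_2$ be the symmetric matrix whose nonzero blocks, up to transposition, are

$$
(K_2)_{\alpha t}=I,\qquad(K_2)_{t\beta}=S_t\quad(0\le t\le\tau),\qquad(K_2)_{\alpha\beta}=\theta C.
$$

For a projector $Q$, define

$$
\Psi(Q)=\|QK_2-K_2Q\|_{\mathrm F}^2-\|QK_1-K_1Q\|_{\mathrm F}^2.
$$

We claim, with absolute implied constants, that

$$
\max_{\operatorname{rank}Q=m/2}\Psi(Q)=4(\tau+1)m_0+4\theta^2N\,\mathrm{mc}+O(\theta^4m_0).\tag{4.1}
$$

Suppose first that $Q$ is block diagonal. Any two projectors satisfy $(P-P')^2+(P+P'-I)^2=I$. Therefore

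$$
\Psi(Q)=4(\tau+1)m_0-2\Delta^2+2\theta^2\|Q_\alpha C-CQ_\beta\|_{\mathrm F}^2,\tag{4.2}
$$

where

$$
\Delta^2=\sum_{t=0}^\tau\big(\|Q_\alpha+Q_t-I\|_{\mathrm F}^2+\|Q_t+S_tQ_\beta S_t^{\mathrm T}-I\|_{\mathrm F}^2\big).
$$

For $x\in\{0,1\}^{\mathcal U}$ let $P_x=\operatorname{diag}(x)\otimes I_N$. The choice $Q_\alpha=Q_\beta=P_x$ and $Q_t=I-P_x$ gives $\Delta=0$, and makes the last term of (4.2) equal to $4\theta^2N\operatorname{cut}(x)$. A balanced maximum cut proves the lower bound in (4.1).

For the upper bound we ignore the rank. We have $\|Q_\alpha-S_tQ_\beta S_t^{\mathrm T}\|_{\mathrm F}\le2\Delta$ for all $t$, including $t=0$. So $\|Q_\beta-S_tQ_\beta S_t^{\mathrm T}\|_{\mathrm F}\le4\Delta$. Lemma 4.2, applied to $Q_\beta-\mathscr E(Q_\beta)$, shows that this matrix has Frobenius norm at most $8\Delta$.

Round $\mathscr E(Q_\beta)$ to a nearest projector $P_x$. Both $Q_\alpha$ and $Q_\beta$ are within $18\Delta$ of it. Hence the last two terms of (4.2) sum to at most

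$$
4\theta^2N\,\mathrm{mc}+O(\theta^2\Delta\sqrt{m_0})-2\Delta^2\le4\theta^2N\,\mathrm{mc}+O(\theta^4m_0).
$$

Finally, let the off-diagonal blocks of a general $Q$ have total Frobenius norm $\rho$. Rounding its block diagonal part gives a block diagonal projector $Q'$ within $2\rho$ of $Q$. Then

$$
\Psi(Q)\le\Psi(Q')+O(\rho\sqrt{m_0})-\theta^{-4}\rho^2\le\Psi(Q')+O(\theta^4m_0).
$$

This proves (4.1). Fix $\theta$ so small that $K_1+K_2\succeq0$ and the error in (4.1) is below $\zeta\theta^2m_0$. It is then NP-hard to distinguish values of $\max\Psi$ that differ by a fixed multiple of $m$.

*Step 2: realization by two traces.* Implied constants may now depend on $\theta$. Let $\delta>0$ be a small rational number and $Z=K_1-K_2$. Compute a rational $m\times m$ matrix $B$ with $\|BB^{\mathrm T}-K_1-K_2\|_2\le\delta$. Put

$$
G=\begin{bmatrix}I&\delta B^{\mathrm T}\\ \delta B&\delta Z\end{bmatrix},\qquad
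A=\begin{bmatrix}\delta^{-4}I&0\\0&-\delta^2BB^{\mathrm T}-\delta^3(K_1^2-K_2^2)\end{bmatrix}.
$$

Take $n=2m$, $k_1=m$, $k_2=m/2$, $A_1=A+G+I$, and $A_2=A+I$. These matrices satisfy (1.1b) for small $\delta$. With $P=XX^{\mathrm T}$,

$$
f(X)=\operatorname{tr}(AP)+\operatorname{tr}(X_1^{\mathrm T}GX_1)+3m/2.
$$

Let $\mathcal D$ be the span of the first $m$ coordinates. Let $\rho^2$ be the sum of the squared sines of the canonical angles between $\mathcal D$ and the range of $P$. Rotating through these angles gives an orthogonal $R$ with $\|R-I\|_{\mathrm F}\le2\rho$ such that the range of $RX$ contains $\mathcal D$. Then

$$
f(RX)-f(X)\ge\delta^{-4}\rho^2-O(\rho\sqrt m)\ge-O(\delta^4m).
$$

Up to this error, we may therefore assume $P=I\oplus Q$ with $\operatorname{rank}Q=m/2$.

For such $P$, the best $X_1$ contributes the sum of the $m$ largest eigenvalues of $PGP$. Write $b=QB$ and $z=QZQ$. For small $\delta$, the corresponding invariant subspace is the graph of the small solution of

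$$
Y=\delta b+\delta zY-\delta Yb^{\mathrm T}Y.
$$

This solution is $Y=\delta b+\delta^2zb+O(\delta^3)$ in spectral norm. So the eigenvalue sum is

$$
\operatorname{tr}(I+\delta b^{\mathrm T}Y)=m+\delta^2\operatorname{tr}(QBB^{\mathrm T})+\delta^3\operatorname{tr}\big(QZQ(K_1+K_2)\big)+O(\delta^4m).
$$

The $\delta^2$ term cancels against $\operatorname{tr}(AP)$. Also

$$
\operatorname{tr}\big(QZQ(K_1+K_2)\big)-\operatorname{tr}\big(Q(K_1^2-K_2^2)\big)=\tfrac12\Psi(Q).
$$

Consequently

$$
f_*=\big(\delta^{-4}+\tfrac52\big)m+\tfrac12\delta^3\max_{\operatorname{rank}Q=m/2}\Psi(Q)+O(\delta^4m).
$$

For a sufficiently small fixed $\delta$, the gap of Step 1 becomes a constant relative gap in $f_*$. For $\ell>2$, add zero blocks, which fit in the $m/2$ unused dimensions for all large instances. □

### 4.3 The threshold for a bounded number of traces

A *game* consists of permutations $\sigma_e$ of $[v]$ and maps $\pi_{ew}:[L]\to[L]$, for $e\in[d]$ and $w\in[v]$. Its value is the maximum, over labelings $a,b:[v]\to[L]$, of the fraction of pairs $(e,w)$ with $\pi_{ew}(b(w))=a(\sigma_ew)$.

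A *weighting* is an array $\xi_{wb}\in[0,1]$ with $\sum_{w,b}\xi_{wb}\le v$. It induces

$$
\mu_{xa}=\mathbb E_e\sum_{b:\,\pi_{ew}(b)=a}\xi_{wb},\qquad\text{where }w=\sigma_e^{-1}x.
$$

Given $K$, call $x$ *light* if $\sum_a\mu_{xa}\le K$. At most $v/K$ vertices are not light.

**Lemma 4.3** *For all $K,\beta>0$ there are an integer $L$ and a power of two $d$ for which it is NP-hard to distinguish games of value $1$ from games in which every weighting satisfies*

$$
\sum_{x\text{ light}}\sum_a\mu_{xa}^2\le\beta v.\tag{4.3}
$$

*Proof* Take the $r$-fold repetition of the clause–variable game for 3SAT-5. It is biregular with degrees $3^r$ and $5^r$, and the clause labels form the set $[7]^r$. For an absolute $c>0$, it is NP-hard to distinguish value $1$ from value at most $2^{-cr}$ [1, 13, 21]. Two labels that differ in more than $s$ coordinates have the same projection along a random incident edge with probability at most $(2/3)^s$; compare [17].

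Replace each vertex by as many copies as its degree, and each edge by a complete bipartite graph. The result is regular and has the same value. Split it into perfect matchings, and repeat some of them once so that their number is a power of two. The two bounds above at most double.

Let $\mu'$ equal $\mu$ at light vertices and zero elsewhere, and put $P_w=\sum_b\xi_{wb}$. The left side of (4.3) equals

$$
\sum_w\mathbb E_e\sum_b\xi_{wb}\,\mu'_{\sigma_ew,\,\pi_{ew}(b)}.
$$

Set $K'=(7r)^s(3/2)^s$. Labeling at random with the subprobabilities $\xi_{wb}/K'$ and $\mu'_{xa}/K$ shows that the vertices with $P_w\le K'$ contribute at most $2KK'2^{-cr}v$.

At most $(7r)^s$ labels lie within Hamming distance $s$ of a given label. So for $P_w>K'$,

$$
\mathbb E_e\sum_a\Big(\sum_{b:\,\pi_{ew}(b)=a}\xi_{wb}\Big)^2\le(7r)^sP_w+2(2/3)^sP_w^2\le3(2/3)^sP_w^2.
$$

By the Cauchy–Schwarz inequality, these vertices contribute at most $\sqrt3K(2/3)^{s/2}v$. Choose $s$ large, and then $r$ large. □

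*Proof of Theorem 1.1(c)* Choose $K\ge\epsilon^{-2}$ and $\beta>0$ with $e(9\beta)\le\epsilon$, where $e$ is the function in Lemma 2.1. Take a game from Lemma 4.3. Apply Lemmas 4.1 and 4.2 with $\delta=\sqrt\beta/L$ and $\mathcal U=[v]\times[L]$, and put $m=vN$.

*Step 1: the construction.* Let $\Pi_{ea}\in\mathbb R^{m\times Lm}$ map the copy of $\mathbb R^N$ indexed by $(w,b)$ identically onto the copy indexed by $\sigma_ew$ if $\pi_{ew}(b)=a$, and to zero otherwise. For $\varsigma\in\{\pm1\}^L$, let $\Sigma_\varsigma$ multiply the copy $(w,b)$ by $\varsigma_b$. Define

$$
T_{\omega a}=\Pi_{ea}\Sigma_\varsigma S_t,\qquad\omega=(e,\varsigma,t)\in\Omega:=[d]\times\{\pm1\}^L\times[\tau].
$$

Averaging over $\varsigma$ removes the cross terms between labels. Hence

$$
\mathbb E_\omega\sum_aT_{\omega a}^{\mathrm T}T_{\omega a}=I,\qquad\text{and}\qquad\sum_aT_{\omega a}^{\mathrm T}T_{\omega a}\preceq LI\quad\text{for each }\omega.\tag{4.4}
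$$

Number the elements of $\Omega$, and identify $\Omega\times\mathcal W$ with $[h]$. Since $h$ is a power of two, there is a $\pm1$ Hadamard matrix $H$ of order $h$. For $r=(\omega,g)\in[h]$, put $T_{ra}=T_{\omega a}$ and $g_r=gx_4^{\omega}$. The words $g_r$ are distinct. Let $u_{ia}$, for $i\in[h]$ and $a\in[L]$, be distinct generators among $x_5,x_6,\dots$

Choose a polynomial $q$ with $|q(x)-\sqrt x|\le\epsilon$ on $[0,Lh^2]$ and $\deg q\ge1$. Then choose a prime $p$, large enough for Lemma 4.1, such that no nontrivial reduced word of length at most $2\deg q\,(1+\max_r|g_r|)$ in the generators used is the identity in $\mathcal G=\mathrm{SL}_2(\mathbb F_p)$. Neither $h$ nor $\mathcal G$ depends on $v$.

Take $\ell=|\mathcal G|h$ and $n=\ell m$, with all block sizes equal to $m$. Index the row and column blocks by $\mathcal G\times[h]$, and let $\mathbf e_{(\rho,i)}$ be the corresponding coordinate vectors. Define

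$$
V_{\nu j}=\frac1h\sum_{r,i,a}H_{ir}H_{rj}\;\mathbf e_{(\nu g_ru_{ia},\,i)}\otimes T_{ra},\qquad A_{\nu j}=V_{\nu j}V_{\nu j}^{\mathrm T}.
$$

Distinct triples $(r,i,a)$ occupy distinct row blocks. By (4.4), $V_{\nu j}^{\mathrm T}V_{\nu j}=I$. Thus the $A_{\nu j}$ are rational projectors, computable in polynomial time, and $f_*\le n$.

*Step 2: games of value 1.* Let $a(\cdot),b(\cdot)$ satisfy all constraints. Let $Z_*\in\mathbb O^{Lm\times m}$ send the copy $w$ to the copy $(w,b(w))$. Then $T_{ra}Z_*=\Delta_aO_r$, where $O_r$ is orthogonal and $\Delta_a$ projects onto the copies $x$ with $a(x)=a$.

The matrix $X$ with blocks $V_{\nu j}Z_*$ is a composition of four maps, applied in this order:

- the transform $H/\sqrt h$ in the second index;
- $\mathbf e_{(\nu,r)}\otimes z\mapsto\mathbf e_{(\nu g_r,r)}\otimes O_rz$;
- the transform $H/\sqrt h$ again;
- $\mathbf e_{(\nu,i)}\otimes z\mapsto\sum_a\mathbf e_{(\nu u_{ia},i)}\otimes\Delta_az$.

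The last map is a permutation of coordinates, so all four are orthogonal. Hence $X$ is feasible and $f(X)=n$.

*Step 3: random signs.* Suppose now that (4.3) holds. Let $X$ be any $n\times n$ matrix with $\|X\|_2\le1$. Put $Z_{\nu j}=V_{\nu j}^{\mathrm T}X_{\nu j}$, and let $U$ have the column blocks $V_{\nu j}Z_{\nu j}$. Then

$$
f(X)=\|U\|_{\mathrm F}^2=\operatorname{tr}(X^{\mathrm T}U)\le\|U\|_{\mathrm{tr}}.\tag{4.5}
$$

Let $Y_{\nu ia}\in\mathbb R^{m\times n}$ have the block $h^{-1}H_{ir}H_{rj}T_{ra}Z_{\nu g_r^{-1},j}$ in position $(\nu g_r^{-1},j)$ for all $r,j$, and zeros elsewhere. Row block $(\rho,i)$ of $U$ is

$$
\sum_aY_{\rho u_{ia}^{-1},\,i,\,a},
$$

and its summands have disjoint column supports.

Form $\widetilde U$ by multiplying each $Y_{\nu ia}$ by an independent random sign. Its row blocks are independent, and $\|\widetilde U\|_{\mathrm F}=\|U\|_{\mathrm F}$. Each column block has norm at most $1$, and each row block meets at most $Lh^2$ column blocks. So $\|\widetilde U\|_2^2\le Lh^2$ for every choice of signs.

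Attach the sign of $Y_{\nu ia}$ to the edge $(\nu,\nu u_{ia})$ of the Cayley graph of $\mathcal G$. For $s\le\deg q$, each term in the block expansion of $\operatorname{tr}(\widetilde U\widetilde U^{\mathrm T})^s$ describes a closed walk shorter than the girth. Such a walk uses every edge an even number of times, so its signs cancel. Therefore $\operatorname{tr}q(\widetilde U\widetilde U^{\mathrm T})=\operatorname{tr}q(UU^{\mathrm T})$, and

$$
\|U\|_{\mathrm{tr}}\le\mathbb E\|\widetilde U\|_{\mathrm{tr}}+2\epsilon n.\tag{4.6}
$$

*Step 4: the row covariances are small.* Put $\Gamma_\nu=\mathbb E_jZ_{\nu j}Z_{\nu j}^{\mathrm T}$ and $\bar\Gamma=\mathbb E_\nu\Gamma_\nu$. These matrices lie between $0$ and $I$ and have trace at most $m$. So their Frobenius norms are at most $\sqrt m$, and $\mathscr E(\bar\Gamma)=\operatorname{diag}(\xi)\otimes I_N$ for a weighting $\xi$. We have

$$
R_{\nu a}:=Y_{\nu ia}Y_{\nu ia}^{\mathrm T}=\mathbb E_r\,T_{ra}\Gamma_{\nu g_r^{-1}}T_{ra}^{\mathrm T}.
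$$

Measure such families in the norm $(\mathbb E_\nu\sum_a\|R_{\nu a}\|_{\mathrm F}^2)^{1/2}$. By (4.4), each map $\Gamma\mapsto(T_{\omega a}\Gamma T_{\omega a}^{\mathrm T})_a$ increases the Frobenius norm by a factor at most $L$. The same holds with $S_t$ omitted. We make two replacements.

- For each $\omega$, apply Lemma 4.1 to the function $\nu\mapsto\Gamma_\nu$. Replacing $\Gamma_{\nu g_r^{-1}}$ by $\bar\Gamma$ then causes an error at most $L\delta\sqrt m$.
- By Lemma 4.2, replacing $\mathbb E_tS_t\bar\Gamma S_t^{\mathrm T}$ by $\mathscr E(\bar\Gamma)$ causes a further error at most $L\delta\sqrt m$.

After both replacements, $R_{\nu a}$ becomes $\operatorname{diag}_x(\mu_{xa})\otimes I_N$. Let $\Delta$ project onto the copies indexed by light vertices. By (4.3) and the choice of $\delta$,

$$
\mathbb E_\nu\sum_a\|\Delta R_{\nu a}\Delta\|_{\mathrm F}^2\le9\beta m.\tag{4.7}
$$

Apply Lemma 2.1 to the transpose of $(I\otimes\Delta)\widetilde U$. Because of the disjoint supports, its block covariances satisfy

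$$
\sum_{\rho,i}\|C_{\rho i}\|_{\mathrm F}^2=h\sum_{\nu,a}\|\Delta R_{\nu a}\Delta\|_{\mathrm F}^2\le9\beta n.
$$

Its expected trace norm is thus at most $\gamma\sqrt{nf(X)}+\epsilon n$. The remaining rows of $\widetilde U$ number at most $n/K$, so they contribute at most $\sqrt{n/K}\,\|U\|_{\mathrm F}\le\epsilon n$. With (4.5) and (4.6),

$$
f(X)\le\gamma\sqrt{nf(X)}+4\epsilon n\le\tfrac12\big(\gamma^2n+f(X)\big)+4\epsilon n.
$$

Hence $f_*\le(\gamma^2+8\epsilon)n$. Replacing $\epsilon$ by $\epsilon/8$ finishes the proof. □

*Remark 4.1* Steps 3 and 4 use only $\|X\|_2\le1$. The same gap therefore persists after adding zero blocks, or bordering the $A_j$ with zero rows and columns. It holds for every larger $\ell$, and also when $k/n$ is below any fixed positive number.

## 5 Applications

### 5.1 The MAXBET and MvPS subproblems

The two computational kernels of [23] are the MAXBET subproblem, with $\ell=1$, and the multi-view partially shared subspace learning (MvPS) subproblem, with $\ell=2$ and $D_2=0$. Under (1.1b), Theorem 1.1(b) gives both the expected ratio $\gamma^2-\epsilon$ for all block sizes.

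By Theorem 1.1(a), the MvPS subproblem has no polynomial-time approximation scheme unless $\mathrm P=\mathrm{NP}$, even when $D_1=0$. That case is the general MvPS model with a single view. So the orthogonality between the shared and the view-specific subspace is a source of hardness by itself.

### 5.2 The reach of Ky Fan's principle

**Corollary 5.1** *Fix $\ell$ and let all $D_j=0$. If $\ell=1$, or if $\ell=2$ and $k=n$, then* (1.1) *reduces to one symmetric eigenvalue problem. For the instances with $\ell\ge2$ and $k<n$, and for those with $\ell\ge3$ and $k=n$, it is NP-hard to approximate within $1-\epsilon_0$.*

*Proof* If $\ell=2$ and $k=n$, then $f(X)=\operatorname{tr}A_2+\operatorname{tr}(X_1^{\mathrm T}(A_1-A_2)X_1)$. For the hard cases, choose the sizes of the zero blocks in Sect. 4.2 so that they do not, or do, exhaust the unused dimensions. □

Approximation ratios change when $A_j$ is shifted by a multiple of $I$. For $D_j=0$, a quantity that does not change is the loss caused by coupling,

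$$
\sum_{j=1}^\ell\sum_{i=1}^{k_j}\lambda_i(A_j)-f_*\ge0.
$$

On the instances of Theorem 1.1(c) it equals $n-f_*$. Hence, for a sufficiently large fixed $\ell$, deciding whether this loss is zero is NP-hard, and so is approximating it within any factor.

## 6 Concluding remarks

Ky Fan's principle has no efficient extension to two coupled traces unless $\mathrm P=\mathrm{NP}$. Unless $\mathrm{NP}=\mathrm{RP}$, the supremum of the ratios that are attainable for every fixed number of traces is exactly $64/(9\pi^2)$.

We have not determined $\alpha(\ell)$ for any individual $\ell$, and our $\epsilon_0$ is very small. The polynomial running time in Sect. 3.2 has a degree that depends on $\ell$ and $\epsilon$, whereas Algorithm 1 needs only one semidefinite program and a few matrix factorizations. When $\ell$ is unbounded, (3.2) approaches $\gamma^2$ as the blocks grow, but it gives nothing if a block has one or two columns. We leave open whether $\gamma^2$ is attainable in that regime.
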